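# Consistent estimation of additive models with missing responses when positivity fails

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consistency results for additive models with responses missing at random usually require a response probability bounded away from zero. We determine how far this requirement can be relaxed when the covariates have a positive Lipschitz density on a cube and the components are only continuous. Let $U$ be a given open set on which the response probability is positive and outside which it vanishes. If this probability is unknown and only continuous, an estimator consistent in the supremum norm exists if and only if the continuous additive functions bounded by one on $U$ are uniformly bounded on the cube. If it is known, or Hölder continuous, a strictly weaker condition is necessary and sufficient. That condition is still strictly stronger than identifiability. The lower bounds hold with standard normal errors and at a fixed distribution. In particular, there is a connected planar region for which the mean response can be estimated consistently when the response probability is known, while every estimator that ignores this probability is inconsistent at some fixed distribution in the model.

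**KEYWORDS** Additive models; Consistency; Lower bounds; Missing data; Positivity; Propensity score

**MATHEMATICS SUBJECT CLASSIFICATION** 62G05; 62G08; 62G20

## 1. Introduction

Additive models describe a regression function of $d$ covariates through $d$ univariate functions (Hastie and Tibshirani, 1990). The observations are independent and satisfy

$$y_i=m(\mathbf x_i)+\sigma(\mathbf x_i)\epsilon_i,\qquad m(\mathbf x)=\mu+\sum_{\alpha=1}^d g_\alpha(x_\alpha),\tag{1}$$

where the components $g_\alpha$ are centered, so that $\mu$ is the mean response. The usual motivation is to avoid the curse of dimensionality. Additivity also allows extrapolation, since the values of $m$ on a small region may determine it everywhere.

This second property matters when responses are missing. Suppose that they are missing at random (MAR), and let $p(\mathbf x)$ be the probability of observing the response at $\mathbf x$. Boente and Martínez (2016) proved that marginal integration gives strongly consistent estimators of $\mu$ and, in the supremum norm, of each $g_\alpha$. They require only continuity of $m$ and $p$, together with the positivity condition $\inf p>0$. Positivity excludes designs in which some combinations of covariates are never followed up. Since $m$ often remains identified in such designs, one may ask whether identifiability is enough.

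Earlier work on non-rectangular regions gives identification results or sufficient conditions for estimation. Lee et al. (2015) estimate smooth multiplicative densities observed on part of a rectangle. Dong and Ma (2022) bound the $L^2$ extrapolation error of additive functions under spectral conditions on discrete or Gaussian designs. Lachapelle et al. (2023) study the identification of additive decoders and their extrapolation to Cartesian products. In approximation theory, sums of univariate functions on compact sets were studied by Marshall and O'Farrell (1983) and Medvedev (1993), among others.

A second question is whether knowledge of $p$ helps. Under MAR, $p$ factors out of the likelihood. Nevertheless, Robins and Ritov (1997) showed that, without smoothness assumptions, an estimator of $\mu$ that ignores $p$ cannot be consistent *uniformly over the model*. As Ritov et al. (2014, Sec. 2.1) point out for their version of the argument, the unfavorable distributions become rougher as the sample size grows. At each fixed continuous pair $(p,m)$ with $\inf p>0$, the estimators of Boente and Martínez (2016) converge without using $p$.

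This paper answers both questions for continuous $m$ and $p$ and a positive Lipschitz covariate density on a cube. We attach two constants $\lambda\le\kappa$ to the region $U=\{p>0\}$. When only $U$ is known, consistent estimation is possible exactly when $\kappa<\infty$. When $p$ is known, or has a known modulus of continuity, it is possible exactly when $\lambda<\infty$. The two conditions differ even for a convex polygon covering as much of the unit square as we wish. Knowledge of an ignorable mechanism can therefore be necessary for ordinary consistency, with no uniformity over the model required. To our knowledge, neither characterization has appeared before.

Our main result is the necessity of $\kappa<\infty$. Its proof borrows random perturbations on a fine partition from Robins and Ritov (1997) and Ritov et al. (2014). It combines them with a rounding construction that makes a small additive perturbation look like a large one. The condition $\lambda<\infty$ has a deterministic counterpart: the characteristic of Dixmier (1948), which underlies the regularizability criterion of Vinokurov, Petunin and Plichko for inverse operators (see Ostrovskii, 2002). Our use of Baire's theorem follows that tradition. For topological conditions on the existence of consistent estimators in general, see Le Cam and Schwartz (1960).

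Section 2 defines the two constants and two estimators. The characterizations are stated in Sec. 3, and Sec. 4 gives geometric conditions and examples. All proofs are in the Appendix.

## 2. The estimators

We observe $(\mathbf x_i,\delta_i,\delta_iy_i)$, $1\le i\le n$, where $(y_i,\mathbf x_i,\delta_i)$ are independent copies of $(Y,\mathbf X,\delta)$ and $\delta\in\{0,1\}$ indicates that the response is available. The vector $\mathbf X$ has density $f$ on $\mathcal C=[0,1]^d$, $d\ge2$, and

$$P(\delta=1\mid Y,\mathbf X)=p(\mathbf X).$$

Open sets are relative to $\mathcal C$, and distances in $\mathcal C$ are measured in the maximum norm. We write $\|h\|_V=\sup_V|h|$, $\|h\|=\|h\|_{\mathcal C}$ and $\omega(h,t)=\sup_{|\mathbf x-\mathbf x'|\le t}|h(\mathbf x)-h(\mathbf x')|$.

### 2.1. Two constants of the response region

A function $h:\mathcal C\to\mathbb R$ is *additive* if $h(\mathbf x)=\sum_\alpha h_\alpha(x_\alpha)$. Let $\mathcal A$ be the Banach space of continuous additive functions with the norm $\|\cdot\|$.

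The error is measured by a seminorm $\rho$ on $\mathcal A$ such that $\rho(h)\le\|h\|$. The main cases are the supremum norm itself, $\rho(h)=|h(\mathbf x_0)|$, which corresponds to estimating $m(\mathbf x_0)$, and $\rho_f(h)=|\int hf|$, which corresponds to estimating $\mu$. In the last two cases, a real-valued estimator is regarded as a constant function.

For a nonempty open set $U\subset\mathcal C$, define

$$\kappa_\rho(U)=\sup\{\rho(h):\ h\in\mathcal A,\ \|h\|_U\le1\},$$

$$\lambda_\rho(U)=\sup\{\rho(h):\ h\in\mathcal A,\ h=b\text{ on }U\text{ for some additive }b:\mathcal C\to[-1,1]\}.$$

The function $b$ need not be continuous. We omit the subscript when $\rho$ is the supremum norm.

Clearly $\lambda_\rho\le\kappa_\rho$. We say that $m$ is *identified* if the only $h\in\mathcal A$ vanishing on $U$ is $h=0$. Taking $b=0$ shows that $\lambda(U)<\infty$ implies identification.

### 2.2. Estimators based on cell means

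The estimators below serve to establish existence, and we do not address their computation. They are defined when $n$ is a power of two. For other sample sizes, they are computed from the first $2^{\lfloor\log_2n\rfloor}$ observations.

Fix a nondecreasing function $w$ on $(0,1]$ with $w(t)\ge t$ and $w(t)\to0$ as $t\to0$. Put

$$N=\lceil n^{1/(4d+4)}\rceil,\qquad \tau_n=w(1/N)^{1/3}.$$

Partition $[0,1]$ into $N$ equal intervals, and $\mathcal C$ into the corresponding $N^d$ cells. Let $h_Q$ denote the Lebesgue average of $h$ on a cell $Q$. Call $Q$ *active* if

$$\widehat u_Q=\frac{N^d}{n}\sum_{i=1}^n\delta_i\,\mathrm I_Q(\mathbf x_i)\ge\tau_n ,$$

and in that case let $\bar y_Q$ be the mean of the observed responses in $Q$. Ties are broken by a fixed rule, and the estimators are zero if no cell is active. Finally, let $\psi_1=0,\psi_2,\dots$ be a sequence of additive polynomials dense in $\mathcal A$.

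*The first estimator* uses $U$ and nothing else about $p$. Let $\widetilde m(\mathbf x)=\bar y_Q$, where $Q$ is the active cell whose center is nearest to $\mathbf x$. Then $\widehat m^{(1)}$ minimizes $\|\widetilde m-h\|_U$ over

$$\mathcal H_n=\{\psi_j:\ j\le n,\ \psi_j\text{ has Lipschitz constant at most }\log n\}.$$

Here any $w$ may be used, for instance $w(t)=t$.

*The second estimator* uses a number $\Lambda\ge0$, intended as a bound for $\lambda_\rho(U)$. Let

$$S_{n,j}(h)=\omega(h,1/j)+\tau_n^{-1}\max_{Q\text{ active}}|h_Q| .$$

Let $j_n$ be the largest $j\le n$ such that

$$\rho(h)\le(\Lambda+2)\,S_{n,j}(h)\quad\text{for all }h\in\mathcal A,\tag{2}$$

with $j_n=1$ if there is none. Then $\widehat m^{(2)}$ is the first $\psi_i$ that comes within $1/n$ of the infimum over $\mathcal A$ of

$$\Gamma_n(h)=\omega(h,1/j_n)+\tau_n^{-1}\max_{Q\text{ active}}|\bar y_Q-h_Q| .$$

From either estimator, marginal integration gives

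$$\widehat\mu^{(s)}=\frac1n\sum_{i=1}^n\widehat m^{(s)}(\mathbf x_i),\qquad \widehat g^{(s)}_\alpha(t)=\frac1n\sum_{i=1}^n\widehat m^{(s)}(t,\mathbf x_{\underline\alpha i})-\widehat\mu^{(s)},\qquad s=1,2,$$

where $(t,\mathbf x_{\underline\alpha i})$ is $\mathbf x_i$ with its $\alpha$th coordinate replaced by $t$.

## 3. Consistency

### 3.1. Assumptions and notation

Let $\mathcal P(U)$ be the set of continuous $p:\mathcal C\to[0,1]$ with $\{p>0\}=U$. Let $\mathcal P_w(U)$ consist of those that satisfy $\omega(p,t)=O(w(t))$ as $t\to0$. Throughout, we assume the following.

- **D1.** $Y=m(\mathbf X)+\sigma(\mathbf X)\epsilon$, where $\sigma$ is bounded, $\epsilon$ is independent of $(\mathbf X,\delta)$, $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^2=1$.
- **D2.** The density $f$ is Lipschitz continuous and positive on $\mathcal C$.
- **D3.** $p\in\mathcal P(U)$, where $U$ is a nonempty open set.
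- **A1.** $m\in\mathcal A$, and the components in (1) satisfy $\mathbb Eg_\alpha(X_\alpha)=0$.

The lower bounds hold in the following submodel.

- **G.** $\sigma\equiv1$, $\epsilon\sim N(0,1)$, and $f$ is any fixed and known density satisfying **D2**.

**Definition 1.** *An estimator $\widehat m_n$ fails at level $M$ at the pair $(p,m)$ if, under that pair,*

$$\limsup_{n\to\infty}P\{\rho(\widehat m_n-m)>M\}\ge1/2 .$$

The pair does not depend on $n$, so failure rules out convergence in probability. Estimators take values in $\mathcal A$. For the supremum norm, the lower bounds apply without change to any function-valued estimator whose distances to the elements of $\mathcal A$ are measurable.

**Remark 3.1.** The positivity condition of Boente and Martínez (2016) is the case $U=\mathcal C$, where $\kappa=\lambda=1$. Their exponential moment conditions are not imposed here. For $w(t)=1/\log(e/t)$, the class $\mathcal P_w(U)$ contains every Hölder continuous member of $\mathcal P(U)$, whatever its exponent. A known $p$ is covered by taking $w(t)=t+\omega(p,t)$.

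### 3.2. Necessary and sufficient conditions

We begin with the case in which $p$ is only assumed to be continuous.

**Theorem 3.2.1.** *Assume **D1** to **D3** and **A1**.*

*(a) If $\kappa_\rho(U)<\infty$, then $\rho(\widehat m^{(1)}-m)\xrightarrow{a.s.}0$.*

*(b) If $\kappa_\rho(U)=\infty$ and **G** holds, then for every estimator and every $M>0$ there is a pair $(p,m)\in\mathcal P(U)\times\mathcal A$ at which the estimator fails at level $M$.*

Information on the regularity of $p$ changes the criterion. Complete knowledge of $p$ does not change it further.

**Theorem 3.2.2.** *Assume **D1** to **D3** and **A1**.*

*(a) If $\lambda_\rho(U)\le\Lambda<\infty$ and $p\in\mathcal P_w(U)$, then $\rho(\widehat m^{(2)}-m)\xrightarrow{a.s.}0$.*

*(b) Suppose that $\lambda_\rho(U)=\infty$ and **G** holds, and fix any $p\in\mathcal P(U)$. For every estimator, which may depend on $p$, and every $M>0$, there is $m\in\mathcal A$ such that the estimator fails at level $M$ at $(p,m)$.*

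These theorems give the exact range of regions for which the conclusion of Boente and Martínez (2016) can be attained by some estimator.

**Corollary 3.2.1.** *There are estimators such that $\widehat\mu\xrightarrow{a.s.}\mu$ and $\sup_t|\widehat g_\alpha(t)-g_\alpha(t)|\xrightarrow{a.s.}0$, $1\le\alpha\le d$, under every distribution satisfying **D1** to **D3** and **A1**, if and only if $\kappa(U)<\infty$. If $p$ is known, or is restricted to $\mathcal P_w(U)$, the necessary and sufficient condition is $\lambda(U)<\infty$.*

For the mean alone, the first criterion asks for weights on $\overline U$, possibly negative, that reproduce the marginal distributions of the covariates.

**Corollary 3.2.2.** *Assume **D1** to **D3** and **A1**. If some finite signed measure on $\overline U$ has the same one-dimensional marginals as $\mathbf X$, then $\widehat\mu^{(1)}\xrightarrow{a.s.}\mu$. Otherwise, even under **G**, no estimator of $\mu$ is consistent at every $(p,m)\in\mathcal P(U)\times\mathcal A$.*

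**Remark 3.2.1.** The idea behind Theorem 3.2.1(b) is as follows. Take an additive $h$ that is small on $U$ and large elsewhere, and reduce each component modulo a small number $\gamma$. The resulting additive function is small everywhere. After random multiples of $\gamma$ are added to its components on a fine partition, it equals $h$ at each point of $U$ with probability bounded below. If responses are observed only where this equality holds, the small perturbation looks exactly like $h$. Simultaneous Diophantine approximation confines the required change of $p$ to the part of $U$ where $p$ is already small.

**Remark 3.2.2.** (i) In Theorem 3.2.1(a), knowledge of $U$ can be replaced by knowledge of a finite bound for $\kappa_\rho(U)$. (ii) For the supremum norm, a known bound on $m$ does not help: both lower bounds hold at level $M=1/8$ with $\|m\|<1$. For other seminorms, the lower bounds refer to the full class $\mathcal A$.

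## 4. Examples

### 4.1. General description

Let $Z_\alpha$ be the complement in $[0,1]$ of the projection of $U$ on the $\alpha$th axis. This is the zero set of the marginal response probability $P(\delta=1\mid X_\alpha=t)$.

**Proposition 4.1.1.**

*(a) If every $Z_\alpha$ is empty, then $\kappa(U)<\infty$.*

*(b) If every $Z_\alpha$ has at most $k$ points in $(0,1)$, then $\lambda(U)\le2k+3$.*

*(c) If every $Z_\alpha$ is countable, then $m$ is identified.*

Thus joint positivity can always be replaced by marginal positivity. Convex planar regions can be classified completely.

**Proposition 4.1.2.** *Let $d=2$ and let $U$ be convex, with $Z_1,Z_2\subset\{0,1\}$. Then $\lambda(U)\le3$. Moreover, $\kappa(U)=\infty$ if and only if some vertex of the square is the only point of $\overline U$ on the two sides that meet there.*

### 4.2. Three regions

We take $d=2$ and $f\equiv1$.

**Example 1 (a convex polygon).** For $0<a<1$, let

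$$U_1=\{\mathbf x\in\mathcal C:\ ax_1<x_2<x_1/a\}.$$

This region has area $1-a$, and $Z_1=Z_2=\{0\}$. By Proposition 4.1.2, $\lambda(U_1)\le3$ and $\kappa(U_1)=\infty$. One estimator is consistent in the supremum norm for all Hölder $p$, but none is for all continuous $p$, however small $a$ may be. If only one of the two thin triangles is removed from the square, the same proposition gives $\kappa<\infty$.

The next two examples concern the mean. For an integer $J\ge1$, put

$$\zeta_J(t)=\min(1/t,J),\qquad h^J(\mathbf x)=\zeta_J(x_1)-\zeta_J(\sqrt{x_2}),$$

with $\zeta_J(0)=J$. Then $h^J\in\mathcal A$ and

$$\int_{\mathcal C}h^J=\int_0^1\zeta_J(t)(1-2t)\,dt\ge\log J-1 .\tag{3}$$

**Example 2 (a mean that requires information on $p$).** Let

$$U_2=\{\mathbf x\in\mathcal C:\ x_1^2<x_2<x_1^2+x_1^3\}.$$

This set is connected and $Z_1,Z_2\subset\{0,1\}$, so $\lambda(U_2)\le3$. On $U_2$,

$$0<\frac1{x_1}-\frac1{\sqrt{x_2}}=\frac{x_2-x_1^2}{x_1\sqrt{x_2}\,(x_1+\sqrt{x_2})}\le\frac12 .$$

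Hence $\|h^J\|_{U_2}\le1/2$, and (3) gives $\kappa_{\rho_f}(U_2)=\infty$.

For every known $p\in\mathcal P(U_2)$ there is therefore a strongly consistent estimator of $\mu$. Yet every estimator that uses only the data and $U_2$ fails, at any prescribed level, at some fixed pair $(p,m)$. This includes every Bayes estimator whose prior on $m$ does not depend on $p$.

**Example 3 (an identified mean that cannot be estimated).** With $I_j=(1/(j+1),1/j)$, let

$$U_3=\bigcup_{j\ge1}\{\mathbf x:\ x_1\in I_j,\ \sqrt{x_2}\in I_j\}.$$

Both $Z_\alpha$ are countable, so $m$ and $\mu$ are identified. On $U_3$, the numbers $\zeta_J(x_1)$ and $\zeta_J(\sqrt{x_2})$ have the same integer part. Thus $h^J$ agrees there with the difference of their fractional parts, which is additive and bounded by one on $\mathcal C$. By (3), $\lambda_{\rho_f}(U_3)=\infty$. No estimator of $\mu$ is consistent for all $m\in\mathcal A$, even if $p$ is known and infinitely differentiable.

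**Table 1.** Identification and existence of consistent estimators for $m\in\mathcal A$.

| Region | Target | Identified | Estimable, $p$ known or Hölder | Estimable, $p$ only continuous |
|---|---|---|---|---|
| $\mathcal C$ | $m$, supremum norm | yes | yes | yes |
| $U_1$ | $m$, supremum norm | yes | yes | no |
| $U_2$ | $\mu$ | yes | yes | no |
| $U_3$ | $\mu$ | yes | no | no |

## Appendix

We will use Dirichlet's theorem on simultaneous approximation.

**Proposition A.1.** *For real numbers $a_1,\dots,a_s$ and an integer $D\ge1$, there is an integer $1\le q\le D^s$ such that $\operatorname{dist}(qa_i,\mathbb Z)\le1/D$ for all $i$.*

A *box* is a product of intervals, called its sides. We write $\operatorname{osc}$ for the supremum minus the infimum. Varying one coordinate at a time shows that

$$\text{if } h \text{ is additive and } |h|\le\eta \text{ on a box, then } \operatorname{osc}h_\alpha\le2\eta\text{ on its }\alpha\text{th side.}\tag{A.1}$$

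Under **G**, let $P^n_\theta$ be the law of the observed sample for a pair $\theta=(p,m)$ of Borel functions with $0\le p\le 1$. With $\varphi$ the standard normal density, one observation has density

$$f(\mathbf x)p(\mathbf x)\varphi(y-m(\mathbf x))\ \text{ when }\delta=1,\qquad f(\mathbf x)(1-p(\mathbf x))\ \text{ when }\delta=0.\tag{A.2}$$

By Scheffé's lemma, almost everywhere convergence of $(p,m)$ implies convergence of $P_\theta^n$ in total variation, for each $n$.

We first establish three lemmas. The first converts an approximation of sampling laws into failure at a fixed pair.

**Lemma A.1.** *Assume **G**. Let $\Theta$ be $\mathcal P(U)\times\mathcal A$, or $\{p\}\times\mathcal A$ for some $p\in\mathcal P(U)$. Give it the metric $\max(\|p-p'\|,\|m-m'\|)$, with open balls $\mathcal B(\theta,r)$. Suppose that, for all $\theta_0=(p_0,m_0)\in\Theta$, $0<r\le1$ and $A>0$, there is $h\in\mathcal A$ such that $\rho(h)>A$ and*

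$$P^n_{(p_0,m_0+h)}\in\overline{\operatorname{conv}}\,\{P^n_\theta:\theta\in\mathcal B(\theta_0,r)\}\quad\text{for every }n,\tag{A.3}$$

*where the closure is in total variation. Then, for each $M>0$, every estimator fails at level $M$ at some $\theta\in\Theta$.*

**Proof.** Write $U$ as a countable union of compact sets. Positivity on each of them is an open condition on $p$, while the conditions $0\le p\le1$ and $p=0$ off $U$ are closed. Hence $\Theta$ is a $G_\delta$ subset of a complete metric space, and Baire's theorem applies to it.

Suppose that $\widehat m_n$ fails at level $M$ nowhere. Then $\Theta$ is the union over $n_0$ of the sets

$$F_{n_0}=\{(p,m):\ P^n_{(p,m)}\{\rho(\widehat m_n-m)>M\}\le1/2\ \text{ for all }n\ge n_0\}.$$

Some $F_{n_0}$ is dense in a ball $\mathcal B(\theta_0,r)$, and we may take $r$ as small as we wish.

Fix $n\ge n_0$ and let $E_n=\{\rho(\widehat m_n-m_0)>M+r\}$. The triangle inequality gives $P^n_\theta(E_n)\le1/2$ for $\theta\in F_{n_0}\cap\mathcal B(\theta_0,r)$. This inequality extends by continuity to the whole ball, and then to the closed convex hull in (A.3).

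Choose $h$ satisfying (A.3) with $\rho(h)>2M+r$. Outside $E_n$ we have $\rho(\widehat m_n-m_0-h)>M$. Under $(p_0,m_0+h)$, this event has probability at least $1/2$ for every $n\ge n_0$, which is a contradiction. □

**Lemma A.2.** *Suppose that $\kappa_\rho(U)=\infty$. Let $B_1,\dots,B_\ell$ be closed boxes contained in $U$, and let $K_\alpha$ be the union of their $\alpha$th sides. For every $A>0$, there is $G=\sum_\alpha G_\alpha\in\mathcal A$ such that*

$$\rho(G)>A,\qquad\|G\|_U\le\frac14,\qquad \operatorname{dist}(G_\alpha(t),\mathbb Z)\le\frac1{2d}\ \text{ for }t\in K_\alpha,\ 1\le\alpha\le d .$$

**Proof.** Put $q_0=(4d)^{d\ell}$ and $\eta=1/(8dq_0)$. Since $\kappa_\rho(U)=\infty$, there is $H\in\mathcal A$ with $\|H\|_U\le\eta$ and $\rho(H)>A$. Choose a point $t_{j\alpha}$ in the $\alpha$th side of $B_j$. Proposition A.1 gives an integer $1\le q\le q_0$ such that all $d\ell$ numbers $qH_\alpha(t_{j\alpha})$ are within $1/(4d)$ of an integer.

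Take $G_\alpha=qH_\alpha$. Then $\rho(G)>A$ and $\|G\|_U\le1/(8d)$. By (A.1), $G_\alpha$ oscillates by at most $1/(4d)$ on the $\alpha$th side of each $B_j$, which gives the last assertion. □

**Lemma A.3.** *Assume **D1** to **D3** and **A1**, and let $u=pf$. With probability one, the following statements hold.*

*(a) Each $\mathbf x\in U$ lies in an active cell for all large $n$. Moreover, the supremum $e_n$ over $\mathbf x\in U$ of the distance from $\mathbf x$ to the centers of the active cells tends to zero.*

*(b) For large $n$, all active cells satisfy $u_Q\ge\tau_n/2$, and $\max_{Q\text{ active}}|\bar y_Q-(mu)_Q/u_Q|=O(\tau_n^2)$.*

*(c) If $p\in\mathcal P_w(U)$, then $\max_{Q\text{ active}}|\bar y_Q-m_Q|=O(\tau_n^2)$.*

**Proof.** Let $\widehat a_Q=(N^d/n)\sum_i\delta_iy_i\mathrm I_Q(\mathbf x_i)$. The variables $\widehat u_Q$ and $\widehat a_Q$ have means $u_Q$ and $(mu)_Q$, and variances $O(N^d/n)$ uniformly in $Q$. By Chebyshev's inequality, the probability that one of them differs from its mean by more than $1/N$, for some $Q$, is

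$$O(N^{2d+2}/n)=O(n^{-1/2}).$$

This is summable over powers of two. Hence, almost surely, all these deviations are eventually at most $1/N\le\tau_n^3$. We work on this event.

(a) For $\mathbf x\in U$, the average of $u$ on the cell containing $\mathbf x$ tends to $u(\mathbf x)>0$, while $\tau_n\to0$. So that cell is eventually active. Applying this to a finite $\varepsilon$-net of $U$, for each $\varepsilon>0$, gives $e_n\to0$.

(b) For an active cell and large $n$, we have $u_Q\ge\tau_n-\tau_n^3\ge\tau_n/2$. Since $\bar y_Q=\widehat a_Q/\widehat u_Q$,

$$\Big|\bar y_Q-\frac{(mu)_Q}{u_Q}\Big|\le\frac{|\widehat a_Q-(mu)_Q|+\|m\|\,|\widehat u_Q-u_Q|}{\widehat u_Q}\le(1+\|m\|)\tau_n^2 .$$

(c) Here $\omega(u,1/N)=O(\tau_n^3)$. Therefore $|(mu)_Q/u_Q-m_Q|\le\|m\|\,\omega(u,1/N)/u_Q=O(\tau_n^2)$ uniformly over the active cells, and (b) completes the proof. □

**Proof of Theorem 3.2.1.**

(a) The ratio $(mu)_Q/u_Q$ is a weighted average of $m$ over $Q$. By Lemma A.3, almost surely,

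$$\|\widetilde m-m\|_U\le\omega(m,e_n+1/N)+O(\tau_n^2)\to0.\tag{A.4}$$

Each $\psi_j$ eventually belongs to $\mathcal H_n$, so

$$\|\widehat m^{(1)}-m\|_U\le2\|\widetilde m-m\|_U+\min_{h\in\mathcal H_n}\|h-m\|\to0 .$$

The result follows from $\rho(h)\le\kappa_\rho(U)\|h\|_U$.

(b) We verify the hypothesis of Lemma A.1 for $\Theta=\mathcal P(U)\times\mathcal A$. Fix $\theta_0=(p_0,m_0)$, $0<r\le1$ and $A>0$, and put

$$L=(2d+1)^d,\qquad\gamma=r/(4d^2).$$

*Step 1: rounding.* The set $\{p_0\ge r/(2L)\}$ is a compact subset of $U$. Cover it by closed boxes $B_1,\dots,B_\ell\subset U$, with $\ell\ge1$. Define $K_\alpha$ as in Lemma A.2, and let $K=\prod_\alpha K_\alpha$. The set $K$ is closed and contains every $B_j$, so

$$p_0<r/(2L)\quad\text{outside }K.\tag{A.5}$$

Take $G$ from Lemma A.2 with $\rho(G)>A/\gamma$. We will prove (A.3) for $h=\gamma G$.

Let $k_\alpha(t)=\lfloor G_\alpha(t)+1/2\rfloor$ and $k(\mathbf x)=\sum_\alpha k_\alpha(x_\alpha)$. On $U$ we have $|k|\le d/2+1/4$, and on $U\cap K$ we have $|k|\le1/2+1/4$. Since $k$ is integer valued,

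$$|k|\le d\ \text{ on }U,\qquad k=0\ \text{ on }U\cap K.\tag{A.6}$$

*Step 2: random perturbations.* Partition $[0,1]$ into $T$ equal intervals. Let $\xi_{\alpha j}$, $1\le\alpha\le d$, $1\le j\le T$, be independent and uniform on $\{-d,\dots,d\}$. Put $\xi_\alpha(t)=0$ if $t\in K_\alpha$, and $\xi_\alpha(t)=\xi_{\alpha j}$ if $t\notin K_\alpha$ lies in the $j$th interval. Define

$$\xi(\mathbf x)=\sum_\alpha\xi_\alpha(x_\alpha),\qquad\pi(\mathbf x)=\Pr\{k(\mathbf x)+\xi(\mathbf x)=0\}.$$

By (A.6), $\pi=1$ on $U\cap K$. For $\mathbf x\in U\setminus K$, at least one term $\xi_\alpha(x_\alpha)$ is random. With probability at least $1/L$, that term equals $-k(\mathbf x)$ and all the others vanish. Hence $\pi\ge1/L$ on $U$.

Let $R_\xi=\mathrm I_{\{k+\xi=0\}}/\pi$ on $U$, and $R_\xi=1$ off $U$. Then $0\le R_\xi\le L$, and $R_\xi=1$ on $K$. Set

$$p_\xi=p_0R_\xi,\qquad m_\xi=m_0+\gamma(G-k-\xi).$$

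By (A.5), $p_\xi\le1$. By construction,

$$\mathbb E_\xi\,p_\xi(\mathbf x)=p_0(\mathbf x)\ \text{ for all }\mathbf x,\qquad m_\xi=m_0+h\ \text{ wherever }p_\xi>0.\tag{A.7}$$

*Step 3: each perturbed law is a limit of laws from the ball.* Fix a realization of $\xi$. The functions $s_\alpha=\gamma(G_\alpha-k_\alpha-\xi_\alpha)$ are Borel and satisfy

$$|s_\alpha|\le\gamma(d+1/2)\le r/(2d).$$

Approximate them almost everywhere by continuous functions with the same bound. This gives $m_j\in\mathcal A$ with $\|m_j-m_0\|\le r/2$ and $m_j\to m_\xi$ almost everywhere.

Similarly, take continuous $R_j':\mathcal C\to[1/j,L]$ converging to $R_\xi$ almost everywhere, and put

$$R_j(\mathbf x)=1+\min\{1,j\operatorname{dist}(\mathbf x,K)\}\,(R'_j(\mathbf x)-1).$$

Then $R_j$ is continuous, $0<R_j\le L$, $R_j=1$ on $K$, and $R_j\to R_\xi$ almost everywhere. The function $p_j=p_0R_j$ equals $p_0$ on $K$. Outside $K$, both $p_j$ and $p_0$ lie in $[0,r/2]$ by (A.5). Thus $p_j\in\mathcal P(U)$ and $(p_j,m_j)\in\mathcal B(\theta_0,r)$.

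It follows that $P^n_{(p_\xi,m_\xi)}$ belongs to the closed convex hull in (A.3). So does the finite mixture $\mathbb E_\xi P^n_{(p_\xi,m_\xi)}$.

*Step 4: the mixture.* By the second part of (A.7), $P^n_{(p_\xi,m_\xi)}=P^n_{(p_\xi,m_0+h)}$. The density (A.2) of each observation then depends on $\xi$ only through $p_\xi(\mathbf x_i)$, and it is affine in that number.

Let $D_T$ be the event that, for every $\alpha$, the $\alpha$th coordinates of $\mathbf x_1,\dots,\mathbf x_n$ lie in distinct intervals of the partition. For covariates in $D_T$, the variables $p_\xi(\mathbf x_1),\dots,p_\xi(\mathbf x_n)$ are independent. By the first part of (A.7), the density of the mixture agrees on $D_T$ with that of $P^n_{(p_0,m_0+h)}$. The covariates have the same distribution under both laws, so

$$\big\|\mathbb E_\xi P^n_{(p_\xi,m_\xi)}-P^n_{(p_0,m_0+h)}\big\|_{TV}\le P(D_T^c)\le\frac{dn^2\|f\|}{T}.$$

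The function $h$ depends on neither $T$ nor $n$. Letting $T\to\infty$ with $n$ fixed proves (A.3), and Lemma A.1 gives the result. □

**Proof of Theorem 3.2.2.**

(a) We work on the event of Lemma A.3. We first show that, for each fixed $j$, inequality (2) holds for all large $n$.

Suppose that it does not. Once there is an active cell, $S_{n,j}$ is a norm on $\mathcal A$. So, along a subsequence, there are $h^n\in\mathcal A$ with

$$S_{n,j}(h^n)=1,\qquad\rho(h^n)>\Lambda+2 .$$

These functions oscillate by at most $j$ and have a cell average bounded by $\tau_n$, so $\|h^n\|\le j+\tau_n$.

Let $H^n$ be the multilinear interpolant of $h^n$ on the grid of mesh $1/j$. It is the sum of the piecewise linear interpolants of the components of $h^n$. Thus it lies in a fixed finite-dimensional subspace of $\mathcal A$, and $\|H^n-h^n\|\le\omega(h^n,1/j)\le1$. Passing to a further subsequence, we may assume that $H^n\to H\in\mathcal A$ uniformly.

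Let $b^n(\mathbf x)$ be the average of $H^n-h^n$ on the cell of side $1/N$ containing $\mathbf x$. This function is additive and bounded by one. For $\mathbf x\in U$, the cell is eventually active, so the average of $h^n$ on it is at most $\tau_n$ in absolute value. Hence $b^n(\mathbf x)\to H(\mathbf x)$ for every $\mathbf x\in U$.

By Tychonoff's theorem, $(b^n)$ has a cluster point $b$ in $[-1,1]^{\mathcal C}$, and $b=H$ on $U$. With $\mathbf e_\alpha$ the coordinate vectors, additivity is equivalent to the closed conditions

$$b(\mathbf x)-b(\mathbf 0)=\sum_\alpha\{b(x_\alpha\mathbf e_\alpha)-b(\mathbf 0)\},\qquad\mathbf x\in\mathcal C .$$

So $b$ is additive, and $\rho(H)\le\lambda_\rho(U)\le\Lambda$. This gives $\limsup\rho(h^n)\le\Lambda+1$, a contradiction.

Therefore $j_n\to\infty$, and (2) eventually holds with $j=j_n$. By the triangle inequality, the definition of $\widehat m^{(2)}$ and Lemma A.3(c),

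$$S_{n,j_n}(\widehat m^{(2)}-m)\le\Gamma_n(\widehat m^{(2)})+\Gamma_n(m)\le2\,\omega(m,1/j_n)+O(\tau_n)+\frac1n\to0 .$$

Applying (2) proves (a).

(b) We apply Lemma A.1 with $\Theta=\{p\}\times\mathcal A$. Fix $m_0$, $r$ and $A$. Since $\lambda_\rho(U)=\infty$, there are $h\in\mathcal A$ and an additive $b$ such that $\rho(h)>A$, $\|b\|\le r/2$ and $h=b$ on $U$.

Write $U$ as an increasing union of sets $V_j$, each a finite union of closed boxes. By (A.1), $b_\alpha-h_\alpha$ is constant on the $\alpha$th side of each box. Hence the restriction of $b_\alpha$ to the $\alpha$th projection of $V_j$ is continuous. Extend it to a continuous function $b^j_\alpha:[0,1]\to[\inf b_\alpha,\sup b_\alpha]$, and put $b^j=\sum_\alpha b^j_\alpha$.

Since $\sum_\alpha\sup b_\alpha=\sup b$, and likewise for the infima, we have $\|b^j\|\le r/2$. Also, $b^j\in\mathcal A$ and $b^j=h$ on $V_j$. The density (A.2) involves $m$ only on $U$, so $P^n_{(p,m_0+b^j)}\to P^n_{(p,m_0+h)}$ in total variation. This proves (A.3). □

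**Proof of Corollary 3.2.1.** Consistent estimators of $\mu$ and of the $g_\alpha$ add up to an estimator of $m$ that is consistent in the supremum norm. Necessity thus follows from parts (b) of the two theorems. The class $\mathcal P_w(U)$ is nonempty, since it contains the Lipschitz members of $\mathcal P(U)$.

For sufficiency, parts (a) give $\|\widehat m^{(s)}-m\|\xrightarrow{a.s.}0$, where for known $p$ we choose $w$ as in Remark 3.1. The strong law of large numbers gives $\widehat\mu^{(s)}\xrightarrow{a.s.}\mu$. As in Theorem 3.2.3 of Boente and Martínez (2016),

$$\sup_t|\widehat g^{(s)}_\alpha(t)-g_\alpha(t)|\le\|\widehat m^{(s)}-m\|+|\widehat\mu^{(s)}-\mu|+\sum_{\beta\ne\alpha}\Big|\frac1n\sum_{i=1}^n g_\beta(x_{i\beta})\Big|\xrightarrow{a.s.}0 .\qquad\square$$

**Proof of Corollary 3.2.2.** If $\nu$ is such a signed measure, then $\int hf=\int h\,d\nu$ for all $h\in\mathcal A$, so $\kappa_{\rho_f}(U)\le|\nu|(\overline U)$. Conversely, if $\kappa_{\rho_f}(U)<\infty$, then $h|_{\overline U}\mapsto\int hf$ is a well-defined bounded functional on a subspace of $C(\overline U)$. The Hahn–Banach and Riesz theorems then provide $\nu$. The negative assertion now follows from Theorem 3.2.1(b).

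If $\nu$ exists, Theorem 3.2.1(a) gives $\int\widehat m^{(1)}f\xrightarrow{a.s.}\mu$. Let $F_{n\alpha}$ and $F_\alpha$ be the empirical and true distribution functions of $X_\alpha$. Integration by parts and the Lipschitz bound in $\mathcal H_n$ give

$$\Big|\widehat\mu^{(1)}-\int\widehat m^{(1)}f\Big|\le(\log n)\sum_\alpha\sup_t|F_{n\alpha}(t)-F_\alpha(t)| .$$

The right side tends to zero almost surely by the Dvoretzky–Kiefer–Wolfowitz inequality. □

**Proof of Remark 3.2.2.**

(i) Suppose that $\kappa_\rho(U)\le\kappa_0$, with $\kappa_0\ge1$ known. For $s\in\{1,1/2,\dots,1/n\}$, let $W_s$ be the set of points of $\mathcal C$ at distance less than $2s$ from the center of an active cell. Let $s_n$ be the smallest $s$ with $\kappa_\rho(W_s)\le\kappa_0$. It exists whenever there is an active cell, because then $W_1=\mathcal C$. Use $W_{s_n}$ in place of $U$ in the definition of $\widehat m^{(1)}$.

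We have $W_s\supset U$ when $2s>e_n$, and enlarging a region cannot increase $\kappa_\rho$. Hence $s_n\to0$ almost surely. Bound (A.4) holds on $W_{s_n}$ with $2s_n$ in place of $e_n$, and the rest of that proof applies with the constant $\kappa_0$.

(ii) In both lower bounds, $h$ may be replaced by $ch$ for any $0<c\le1$, by decreasing $\gamma$ or by rescaling $b$. For the supremum norm we may therefore take $\|h\|=1/2$. Suppose that an estimator fails at level $M=1/8$ at no pair with $\|m\|<1$. Repeat the proof of Lemma A.1, applying Baire's theorem to the open set $\{\|m\|<1/2\}$ and taking $r\le1/8$. Then $\|h\|>2M+r$ and $\|m_0+h\|<1$, which gives the same contradiction. □

**Proof of Proposition 4.1.1.**

(a) By compactness, $[0,1]$ is covered by the $\alpha$th sides of finitely many open boxes contained in $U$, say $\ell_\alpha$ of them. Let $h\in\mathcal A$ with $\|h\|_U\le1$. By (A.1), the interval $h_\alpha([0,1])$ is covered by $\ell_\alpha$ sets of diameter at most $2$. Hence $\|h\|\le1+2\sum_\alpha\ell_\alpha$.

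(b) Let $h$ and $b$ be as in the definition of $\lambda(U)$. By (A.1), $h_\alpha-b_\alpha$ is locally constant off $Z_\alpha$. It is therefore constant on each of the at most $k+1$ intervals that form $(0,1)\setminus Z_\alpha$. Continuity of $h_\alpha$ gives $\operatorname{osc}h_\alpha\le(k+1)\operatorname{osc}b_\alpha$. Summing over $\alpha$,

$$\operatorname{osc}h\le(k+1)\operatorname{osc}b\le2k+2 .$$

Since $|h|\le1$ on $U$, we obtain $\|h\|\le2k+3$.

(c) If $h\in\mathcal A$ vanishes on $U$, then $h_\alpha$ is locally constant off the countable set $Z_\alpha$. Its range is countable and connected, so $h_\alpha$ is constant. Hence $h=0$. □

**Proof of Proposition 4.1.2.** The bound on $\lambda$ is Proposition 4.1.1(b) with $k=0$.

Suppose that there is a vertex as described, which by symmetry we take to be the origin. For $t>0$, the compact set $\overline U\cap\{\max(x_1,x_2)\ge t\}$ misses both axes. We can therefore choose $1=t_0>t_1>\cdots$, tending to zero, such that on $\overline U$,

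$$\max(x_1,x_2)\ge t_j\quad\text{implies}\quad\min(x_1,x_2)>t_{j+1}.$$

Let $\zeta$ be piecewise linear on $(0,1]$ with $\zeta(t_j)=j$, and put $\zeta(0)=\infty$. Both coordinates of a nonzero point of $U$ lie in some interval $[t_{j+1},t_{j-1}]$. Hence

$$h(\mathbf x)=\min\{\zeta(x_1),J\}-\min\{\zeta(x_2),J\}$$

belongs to $\mathcal A$ and satisfies $\|h\|_U\le2$ and $h(0,1)=J$. Since $J$ is arbitrary, $\kappa(U)=\infty$.

Now suppose that there is no such vertex. Fix $\mathbf z\in U\cap(0,1)^2$, and consider all $h\in\mathcal A$ with $\|h\|_U\le1$, normalized by $h_1(z_1)=0$. Call an interval on the $\alpha$th axis *controlled* if $h_\alpha$ is bounded on it uniformly over this family. The covering argument of Proposition 4.1.1(a) shows that compact subintervals of $(0,1)$ are controlled. Moreover, $|h_1+h_2|\le1$ on $\overline U$. So, if one projection of a segment in $\overline U$ is controlled, the other one is controlled too.

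We show that $[0,z_1]$ is controlled on the first axis. The set $\overline U$ meets the side $\{x_1=0\}$. If it contains a point $(0,t)$ with $0<t<1$, the segment from that point to $\mathbf z$ has a controlled second projection, and the claim follows.

Otherwise, by convexity, $\overline U$ meets this side only at a vertex, say $(0,0)$. By hypothesis and convexity, $\overline U$ then contains a point $(t,0)$ with $0<t<1$. The segment from $(t,0)$ to $\mathbf z$ shows that $[0,z_2]$ is controlled on the second axis. The segment from $(0,0)$ to $\mathbf z$ then shows that $[0,z_1]$ is controlled on the first.

The same argument applies to the other three sides of the square. Thus $[0,1]$ is controlled on both axes, and $\kappa(U)<\infty$. □
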